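\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{\sc Theorem}[section]
\newtheorem{lemm}{\sc Lemma}[section]
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{rema}{\sc Remark}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathbf X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\ep}{\epsilon}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{\bf Bounds that replace the Fisher information for generalized linear models with normal predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the direction of the regression parameter can be estimated in a generalized linear model whose predictors are independent normal vectors with known covariance. The law of the response vector given the $n$ linear predictors may be any law with finite mutual information. It need not be smooth, and the responses need not be independent or stationary. We add to the linear predictors a normal random effect whose variance $t$ is a pseudo-nuisance parameter with true value zero, and we maximize an averaged log-likelihood plus $\frac\kappa2(\log t-t)$. For every $n$ and every dimension $p\ge2$, the optimal squared angular error lies in distribution between the maximizers for $\kappa=(1\pm\ep)(p-1)$, up to probability $\ep$ and a factor depending only on $\ep$. The factor can be taken to be $1+\ep$ once $p\ge p_0(\ep)$, whatever $n$ and the response law may be. For any dominated class of unknown links and response laws, the same statements hold with the least favourable mixture. Consequences include exact error constants for nonregular models with a regularly varying information loss, throughout the range $1\ll p\ll n$. No claim is made about computational cost.
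\end{abstract}

\section{Introduction}

The Fisher information is the usual benchmark for estimation in generalized linear models (GLMs). Its justification needs a smooth likelihood, a central limit theorem for the score, a dimension that is small relative to the sample size, and nuisance parameters that can be estimated well. When one of these fails, the attainable accuracy has been studied model by model.

We consider the following form of the GLM. The $n\times p$ design matrix $\X$ has independent $N(0,I_p)$ rows; a known covariance matrix can be removed by standardization. The parameter of interest is the direction $\gamma=\beta/|\beta|$, and the response vector $Y$ satisfies
\begin{equation}\label{model}
Y\mid \X\ \sim\ W(\cdot\mid Z),\qquad Z=\X\gamma\in\mathbb R^n .
\end{equation}
The kernel $W$ contains the link, the norm of $\beta$, the response distribution and the dependence among the responses. Besides the classical GLMs, (\ref{model}) covers discontinuous links and densities, clustered and serially correlated responses, and interference between units. The loss of a unit vector $c$ is the squared sine $\ell(c,\gamma)=1-(c^T\gamma)^2$.

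Zhu and Feng (2010) proposed to estimate $\gamma$ after introducing a pseudo-nuisance parameter, that is, a parameter whose true value is known. They asked for the smallest error that such an augmentation can reach, and for extensions to correlated data. Their claim that the Fisher bound can be beaten is not correct, as Section~2 explains. Their question nevertheless has an exact answer in model (\ref{model}), and augmentation is the means of finding it.

We add to $Z$ a random effect with variance $t$ and define $T_\kappa$ as the maximizer of a penalized log-likelihood in this single parameter. The only assumption on $W$ is that the mutual information $I(Z;Y)$ is finite. We prove that the law of the optimal loss lies between the laws of $T_{(1-\ep)(p-1)}$ and $T_{(1+\ep)(p-1)}$, up to probability $\ep$. This holds within a constant factor for all $n$ and $p\ge2$, and within a factor $1+\ep$ for all $n$ and $p\ge p_0(\ep)$. The constants do not depend on $W$. The result therefore applies to mixtures of kernels, and gives the minimax loss over any dominated class of such kernels.

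Several regimes have been treated before. For fixed $p$ and independent observations, Le Cam (1973) and Birg\'e (1983) obtained rates from the Hellinger distance, and Ibragimov and Has'minskii (1981) obtained limit laws for particular singularities. Efficient estimation of a direction with an unknown smooth link is studied by Shao, Cook and Weisberg (2010) and Xu, Jia, Chen and Chen (2026). Portnoy (1988) treated smooth families of growing dimension. Gupta, Lee, Price and Valiant (2022) used a smoothed Fisher information for a location parameter.

The closest work is that of Barbier, Krzakala, Macris, Miolane and Zdeborov\'a (2019). They proved the replica formula for conditionally independent responses with a fixed kernel and $p/n$ tending to a positive constant, under general product priors. Our penalized criterion is the spherical version of their potential. Chen, Mourrat and Xia (2022) and Chen and Xia (2023) developed a Hamilton--Jacobi approach to tensor and multi-layer models, again with proportional dimensions. One step of our proof, Lemma~\ref{Lhj}, uses that equation and the adaptive interpolation of Barbier and Macris (2019). To our knowledge, no earlier result holds uniformly over all kernels and sample sizes. The main obstacle is that an arbitrary kernel can carry information at every scale. We overcome it with a dimension-free energy inequality (Lemma~\ref{Len}) and with a second augmentation, by predictors whose coefficients are known to be zero (Lemma~\ref{Laug}).

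Section~2 motivates the bound and Section~3 describes the estimators. Section~4 states the results, which are discussed further in Section~5. Conditions and proofs are in the Appendix.

\section{Motivation of the bound}

\subsection{A brief review of estimating a known link}

Take independent responses with mean $g(\gamma^Tx_i)$ and unit variance. On the tangent space of the sphere, quasi-likelihood has limiting covariance $V^{-1}$, where $V=E(g'^2xx^T)$. Put $Q=E\{g'^2\Cov(x\mid\gamma^Tx)\}\le V$. Zhu and Feng (2010) replace $g$ by a smoother and report the covariance $V^{-1}QV^{-1}$. In the last lemma of their appendix, the derivative of the smoother in $\gamma$ is taken to be $g'x$. The fitted curve also moves with $\gamma$, so the derivative is $g'\{x-E(x\mid\gamma^Tx)\}$, and the covariance becomes $Q^{-1}\ge V^{-1}$. This agrees with Le Cam's theorem that superefficiency is confined to null sets; see Vovk (2009). What remains to be found is the accuracy that can actually be attained.

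\subsection{Motivation: a pseudo-nuisance variance}

Let $G\sim N(0,I_n)$ be independent of $(Z,Y)$, and put
$$V_t=\sqrt{1-t}\,Z+\sqrt t\,G,\qquad 0\le t\le1 .$$
This is the linear predictor computed with a direction whose loss is $t$. Let $L_t$ be the conditional density of $V_t$ given $Y$, with respect to $N(0,I_n)$. If $W$ has a density $f(y\mid z)$ and $f(y)$ is the marginal density of $Y$, then
$$L_t(v)=E_G f(Y\mid\sqrt{1-t}\,v+\sqrt t\,G)/f(Y).$$
Thus $L_t$ is the likelihood of the GLM augmented by a random effect with variance $t$. Define the \emph{profile}
$$h(t)=E\{\log L_t(V_t)\mid Z,Y\}.$$
For $\kappa>0$, let
\begin{equation}\label{T}
T_\kappa=\hbox{the largest maximizer of }\ h(t)+\frac\kappa2(\log t-t)
\end{equation}
over the \emph{grid} $\{2^{-j/p}:j=0,1,\dots\}$. It exists almost surely (see the Appendix) and is nondecreasing in $\kappa$. It involves one vector $Z$ and no design matrix.

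The following reading is only a guide and is not used in the proofs. Put $\mathcal J(t)=-2\,dEh(t)/dt$. This function is nonincreasing, and $\mathcal J(0)=E|\nabla_z\log f(Y\mid Z)|^2$ is the total Fisher information. If $h$ is close to its mean, then $T=T_p$ solves
$$T/(1-T)=p/\mathcal J(T).$$
So the information must be evaluated in the augmented model, at a variance equal to the estimation error itself. The equation can have several roots, and (\ref{T}) selects the right one.

\section{Estimation procedures}

For a class $\cW$ of kernels, the best guaranteed probability of a loss at most $t$ is
$$\Pi(\cW,t)=\sup_{\hat\gamma}\ \inf_{W\in\cW,\ |\gamma|=1}P_{W,\gamma}\{\ell(\hat\gamma,\gamma)\le t\},$$
where randomized estimators are allowed. We write $\Pi(W,t)$ for a single kernel. Any estimator can be applied to a randomly rotated design and then rotated back. Hence the infimum over $\gamma$ may be replaced by the average under the uniform distribution.

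\medskip\noindent{\bf Procedure 1} (known $W$).\\
{\it Step 1.} Compute the posterior of $\gamma$ under the uniform prior.\\
{\it Step 2.} Choose $c$ to maximize the posterior probability of $\{\ell(c,\gamma)\le t\}$.

\medskip\noindent After a random rotation, this procedure attains $\Pi(W,t)$.

\medskip\noindent{\bf Procedure 2} (unknown $W\in\cW$). Use a rule that maximizes the smallest, over $W\in\cW$, of the uniformly averaged success probabilities, again after a random rotation.

\medskip\noindent The existence of this rule is shown in the proof of Theorem~\ref{th3}. The problem is to evaluate the accuracy of the two procedures.

\section{Main results}

Conditions C1--C3 are listed in the Appendix. C1 is model (\ref{model}) with normal predictors, C2 is $I(Z;Y)<\infty$, and C3 says that a class of such kernels is dominated.

\begin{theo}\label{th1}
For each $\ep\in(0,1)$ there is a constant $K=K(\ep)$ such that, for all $n\ge1$, $p\ge2$, $t>0$ and all $W$ satisfying {\rm C1} and {\rm C2},
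\begin{equation}\label{main}
P\{T_{(1+\ep)(p-1)}\le t/K\}-\ep\ \le\ \Pi(W,t)\ \le\ P\{T_{(1-\ep)(p-1)}\le Kt\}+\ep .
\end{equation}
\end{theo}

\begin{theo}\label{th2}
For each $\ep\in(0,1)$ there is $p_0=p_0(\ep)$ such that {\rm(\ref{main})} holds with $K=1+\ep$ for all $n\ge1$, $p\ge p_0$, $t>0$ and all $W$ satisfying {\rm C1} and {\rm C2}.
\end{theo}

\begin{rema}
No relation between $n$ and $p$ is assumed, and $W$ may depend on both. The optimal loss can be of any order, and it can remain random in the limit. The two values of $\kappa$ allow for phase transitions, at which $T_\kappa$ jumps.
\end{rema}

Let ${\rm co}\,\cW$ be the set of finite mixtures of members of $\cW$. The mixtures are taken at the level of the whole response vector. They have dependent responses even when the members of $\cW$ do not.

\begin{theo}\label{th3}
Suppose that {\rm C1} and {\rm C3} hold. With $K$ as in Theorem~\ref{th1}, or with $K=1+\ep$ when $p\ge p_0(\ep)$,
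\begin{align*}
\Pi(\cW,t)&\ge\inf_{W\in{\rm co}\,\cW}P_W\{T_{(1+\ep)(p-1)}\le t/K\}-\ep,\\
\Pi(\cW,t)&\le\inf_{W\in{\rm co}\,\cW}P_W\{T_{(1-\ep)(p-1)}\le Kt\}+\ep .
\end{align*}
\end{theo}

We give three consequences. Say that \emph{the optimal loss is} $t_n$ if $\Pi(W,(1+\ep)t_n)\to1$ and $\Pi(W,(1-\ep)t_n)\to0$ for every $\ep\in(0,1)$.

\begin{prop}\label{pr1}
Under {\rm C1} and {\rm C2}, let the pairs $(z_i,y_i)$ be independent with a fixed common law, and put $\Delta(t)=I(z_1;y_1\mid\sqrt{1-t}\,z_1+\sqrt t\,G_1)$. Suppose that $\Delta$ is positive and regularly varying at zero with index $\alpha\in(0,1]$. If $p\to\infty$ and $p/n\to0$, the optimal loss is the root $t_n$ of
$$2\alpha n\,\Delta(t_n)=p .$$
\end{prop}

\begin{rema}
A finite Fisher information $J>0$ per observation gives $\Delta(t)\sim Jt/2$ and $t_n\sim p/(nJ)$. The Fisher bound is then attained, and cannot be improved in the minimax sense, with no further smoothness or growth condition.

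For two nonregular cases, put $c_0=-\int\Phi\log\Phi\approx0.903$, where $\Phi$ is the normal distribution function. If $y_i=z_i+\varepsilon_i$ with errors uniform on $[0,1]$, then $\Delta(t)\sim2c_0\sqrt t$ and the optimal angle is $p/(2c_0n)$. If $y_i=1\{z_i>0\}$, then $\Delta(t)\sim2c_0\sqrt{t/(2\pi)}$ and the optimal angle is about $1.388\,p/n$. This is the classification error $0.44\,p/n$ of Opper and Haussler (1991), now for every sequence with $1\ll p\ll n$.
\end{rema}

\begin{prop}\label{pr2}
Under {\rm C1}, let $y_i=g(z_i,U_i)$ take finitely many values, where $(U_i)$ is any stationary ergodic process independent of the predictors. Let $\mathcal H(t)$ be the conditional entropy rate of $(y_i)$ given $(\sqrt{1-t}\,z_i+\sqrt t\,G_i)$. If $p/n\to\rho\in(0,\infty)$ and $\frac\rho2(\log t-t)-\mathcal H(t)$ has a unique maximizer $t_*$ on $(0,1]$, the optimal loss is $t_*$.
\end{prop}

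\begin{prop}\label{pr3}
Under {\rm C1} and {\rm C3}, let $p\to\infty$. Suppose that $I(\theta;Y\mid Z)=o(p)$, uniformly over finitely supported random members $\theta$ of $\cW$ independent of $Z$. Then for each $\ep\in(0,1)$, all large $p$ and all $t$,
$$\Pi(\cW,(1+\ep)t)\ge\inf_{W\in\cW}P_W\{T_{(1+\ep)(p-1)}\le t\}-\ep .$$
The condition holds if $p/n^{1/3}\to\infty$ and $y_i=g(z_i)+\varepsilon_i$, where the errors are independent $N(0,1)$ and $g$ ranges over any set of monotone functions into $[0,1]$.
\end{prop}

In the last case no mixtures are needed. Not knowing the link costs nothing to first order, relative to the hardest known link of the class, even when the links have jumps.

\section{Further discussions}

1. The proofs work conditionally on $Y$, with an arbitrary law of $Z$. They therefore also give the optimal error for finding one non-normal projection of an otherwise normal data matrix, for any joint law of that projection with finite relative entropy.

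2. Normality of the predictors is used throughout. Some restriction on the design is needed, since an arbitrary kernel can exploit a discrete design. We do not know the right general condition.

3. For fixed $p$ we obtain the order of the error and not its constant. The theorems concern the direction; the norm of $\beta$ is treated as part of $W$.

4. Procedures 1 and 2 need not be computable in polynomial time. In Theorem~\ref{th3}, finding the least favourable mixture for a given class is a separate problem, although it no longer involves a design matrix or an estimator.

\section{Appendix}

\subsection{Conditions}

\begin{itemize}
\item[\bf C1.] The rows of $\X$ are independent $N(0,I_p)$ vectors, $Y$ takes values in a standard Borel space, and (\ref{model}) holds.
\item[\bf C2.] $I(Z;Y)<\infty$.
\item[\bf C3.] Every $W\in\cW$ satisfies C2, and one $\sigma$-finite measure dominates all $W(\cdot\mid z)$.
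\end{itemize}

\begin{rema}
No bound on the size of $I(Z;Y)$ is used. Condition {\rm C2} holds for finitely valued responses and is preserved by finite mixtures.
\end{rema}

\subsection{Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Write $\phi=N(0,I_n)$ and $P_tg(z)=Eg(\sqrt{1-t}\,z+\sqrt t\,G)$. Relative entropy is denoted by $D$, and matrix norms are Frobenius norms.

Give $\gamma$ the uniform law and condition on $Y$. Then $Z$ has a law $\mu=L\phi$ with $D(\mu\|\phi)<\infty$, hence with finite second moment, and $L_t=P_tL$. For $m\ge2$, let $\cE_m(\mu)$ be the experiment in which $(\X,\gamma)$ has density $L(\X\gamma)$ with respect to a standard normal $n\times m$ matrix and an independent uniform unit vector. Given $Y$, our model is $\cE_p(\mu)$. Let $\Pi_m(\mu,t)$ be the largest probability of $\ell(\hat\gamma,\gamma)\le t$ in $\cE_m(\mu)$. It suffices to prove (\ref{main}) for $\Pi_p(\mu,t)$, uniformly in $\mu$, and to integrate over $Y$.

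The quantity $\Pi_m$ is convex in $\mu$. It is nonincreasing in $m$, because one can append noise columns and rotate. We always take $p/2\le m\le3p$, keep the grid of (\ref{T}), and write $d=m-1$.

Let $\X_u=\sqrt{1-u}\,\X+\sqrt u\,\mathbf G$, with $\mathbf G$ an independent standard normal matrix. Let $F_u$ be the log density of $\X_u$ with respect to the standard normal law, evaluated at $\X_u$. Put
$$H(t)=Eh(t)=D(L_t\phi\|\phi),\qquad \bar h(t)=\sum_{i\ge1}2^{-i}h(2^{-i}t).$$
We write $h(t;z)$ to show the dependence on $Z$. A superscript $\nu$ marks a quantity computed from $\nu$ in place of $\mu$.

The function $\sqrt\ell$ satisfies the triangle inequality. The set $\{c:\ell(c,\gamma)\le s\}$ has uniform measure at most $s^{d/2}$. For $s\le1$, the cap $\{c:c^T\gamma\ge\sqrt{1-s}\}$ has measure at least $s^{d/2}/(4d)$.

\begin{lemm}\label{Lb}
{\rm(a)} $H$ is nonincreasing and convex, and
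$$E\{\log L_t(V_t)-h(t)\}^2\le tE|\nabla\log L_t(V_t)|^2\le-2tH'(t)\le4\{H(t/2)-H(t)\}.$$
{\rm(b)} Let $F$ be the log-likelihood ratio of an observation and $F'$ that of a randomization of it. Then $Ee^{F'-F}\le1$, and the loss $E(F-F')$ is convex in the law of the observation. Also $Ee^{h(t)-h(s)}\le1$ for $0\le s\le t$.\\
{\rm(c)} If $\nu\le e^\lambda\mu$, then $0\le H^\nu(t)-E_\nu h(t)\le D(\nu\|\mu)\le\lambda$. For an observation generated from $Z$, $F^\nu\le F+\lambda$ and $E_\nu e^{F-F^\nu}\le1$. The same two bounds hold for $h(t)$.
\end{lemm}

{\it Proof}. (a) Tilt a Brownian motion $B$ on $[0,1]$ by $L(B_1)$. Its drift $N_q$ is a martingale, and $H(t)=\frac12\int_0^{1-t}E|N_q|^2dq$; see Lehec (2013). Moreover $\sqrt{1-t}\,N_{1-t}$ has the law of $\nabla\log L_t(V_t)$. The first inequality is the Gaussian Poincar\'e inequality given $Z$.

(b) The exponential bounds follow from a change of measure and Jensen's inequality. Conditioning on a mixing variable $\theta$ increases the loss by the information about $\theta$ that the randomization destroys.

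(c) $H^\nu(t)-E_\nu h(t)$ is the relative entropy between the two laws of $V_t$. The other bounds follow as in (b). \hfill$\Box$

\medskip
By (b) and the Borel--Cantelli lemma, $h(2^{-j/p})\le h(0)+2\log j$ for all large $j$. Hence $T_\kappa$ exists.

\begin{lemm}\label{Len}
Let $0<t<1$, and let $U,U'$ be jointly normal with marginals $\phi$ and cross-covariance $\rho I_n$, where $|\rho|\le1-t$. Put $g=L\exp\{-\bar h(t;\cdot)/2\}$. Then $Eg(U)g(U')\le1$.
\end{lemm}

{\it Proof}. The Hermite expansion of truncations of $g$ shows that the expectation is at most $\|P_tg\|^2_{L^2(\phi)}$. It therefore suffices to prove
$$\mathcal N:=\int_{|\bar h|\le M}e^{-\bar h/2}P_tw\,d\mu\le1$$
for each $M$ and each smooth positive $w$ that is constant outside a compact set and has $\|w\|_{L^2(\phi)}=1$. Let $\nu$ be the probability measure whose $\mu$-density is proportional to the integrand.

Put $O_s=P_{1-e^{-s}}$ and $\theta=-\log(1-t)$. Consider the diffusion
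$$d\xi_s=\{v_s(\xi_s)-\xi_s/2\}ds+dB_s,\qquad v_s=\nabla\log O_{\theta-s}w,\qquad\xi_0\sim\nu .$$
The field $v$ is smooth and bounded. Let $k(s)=\int_0^sE|v_r(\xi_r)|^2dr$. Let $D(s)$ and $I(s)$ be the relative entropy and the relative Fisher information of the law of $\xi_s$ with respect to $\phi$. It\^o's formula and the variational formula for entropy give
\begin{equation}\label{ito}
2E_\nu\log P_tw=2E\log w(\xi_\theta)-k(\theta)\le D(\theta)-k(\theta).
\end{equation}
The entropy dissipation identity gives $D'\le-I/2+\sqrt{Ik'}\le-I/4+k'$.

Run the same Brownian motion with $v=0$. This coupling shows that the squared Wasserstein distance between the law of $\xi_s$ and $\nu O_s$ is at most $sk(s)$. The HWI inequality of Otto and Villani (2000) implies $D(\rho_1\|\phi)\le D(\rho_2\|\phi)+W_2(\rho_1,\rho_2)I(\rho_1\|\phi)^{1/2}$. Hence
$$D(s)\le D(\nu O_s\|\phi)+k(s)+sI(s)/4 .$$
Adding the two bounds yields $(sD)'\le D(\nu O_s\|\phi)+(sk)'$. Integrate over $(0,\theta)$ and use (\ref{ito}). Since $1-e^{-2^{-i}\theta}\ge2^{-i}t$, Lemma~\ref{Lb} gives
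$$2E_\nu\log P_tw\le\frac1\theta\int_0^\theta D(\nu O_s\|\phi)ds\le\sum_{i\ge1}2^{-i}H^\nu(2^{-i}t)\le E_\nu\bar h+D(\nu\|\mu).$$
Consequently $\log\mathcal N=E_\nu(\log P_tw-\bar h/2)-D(\nu\|\mu)\le0$. \hfill$\Box$

\medskip
Let $\gamma'$ be a draw from the posterior given $\X$, and put $Z'=\X\gamma'$ and $\sigma=\ell(\gamma,\gamma')$. The pair $(\gamma,\gamma')$ is exchangeable given $\X$. Part (a) of the next lemma is a second moment bound in the spirit of Kaufman (1968).

\begin{lemm}\label{L2}
{\rm(a)} For $0<t<1$ and $s>0$,
$$E\big[\exp\{F_0-\tfrac12\bar h(t;Z)-\tfrac12\bar h(t;Z')\};\ 2t\le\sigma\le s\big]\le s^{d/2}.$$
If $\nu\le e^\lambda\mu$, the bound holds in $\cE_m(\nu)$, with the profile of $\mu$, after multiplication by $e^{2\lambda}$.\\
{\rm(b)} For $u\le t/2$, with an absolute constant $C$,
$$\big\|\{h(t)+\tfrac d2\log t-Cd-F_u\}_+\big\|_2\le C+2\{H(t/2)-H(t)\}^{1/2}.$$
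\end{lemm}

{\it Proof}. (a) The density of $(\X,\gamma,\gamma')$ is $L(\X\gamma)L(\X\gamma')e^{-F_0}$. Apply Lemma~\ref{Len} with $\rho=\gamma^T\gamma'$ and integrate over the two directions.

(b) Draw $\tilde\gamma$ uniformly from the cap $\{c^T\gamma\ge\sqrt{1-t/2}\}$, whose measure we call $\omega$. The vector $\X_u\tilde\gamma$ is a copy of $V_s$ for a random $s\le t$. Adding further noise gives a copy $V$ of $V_t$. Put $g^*=\sup_sP_s\sqrt{L_t}$. The maximal inequality for symmetric Markov semigroups (Rota 1962) gives $\|g^*\|_{L^2(\phi)}\le2\|\sqrt{L_t}\|_{L^2(\phi)}=2$. The density of $(\X_u,\tilde\gamma)$ is at most $e^{F_u}/\omega$. Therefore
$$E\{L_t(V)e^{-F_u}\}^{1/2}\le\big[E\,g^*(\X_u\tilde\gamma)^2e^{-F_u}\big]^{1/2}\le2\omega^{-1/2}.$$
Now use $\log\omega\ge\frac d2\log t-Cd$ and Lemma~\ref{Lb}(a). \hfill$\Box$

\begin{lemm}\label{Lrate}
For $\ep,\beta\in(0,1)$ there is $K=K(\ep,\beta)$ with the following property. Let $\mu(\cA)\ge\beta$ and $\nu=\mu(\cdot\mid\cA)$. If $T_{(1+\ep)d}\le t$ on $\cA$, then $\Pi_m(\nu,Kt)\ge1-5\beta$. If $T_{(1-\ep)d}>t$ on $\cA$, then $\Pi_m(\nu,t/K)\le\sqrt{5\beta}$.
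\end{lemm}

{\it Proof}. Write $\kappa=(1\pm\ep)d$ and $T=T_\kappa$ for the two cases. Constants depend only on $\ep$ and $\beta$. By maximality, for all grid points $s$,
\begin{equation}\label{maxi}
\max\{h(s),\bar h(s)\}\le h(T)+\tfrac\kappa2\log(T/s)+Cd .
\end{equation}
Number the possible values of $T$ as $t_1,t_2,\dots$, moving away from $t$, and let $\cA_j=\cA\cap\{T=t_j\}$. The sets with $\mu(\cA_j)<\beta^2/(2j^2)$ have total $\nu$-measure at most $\beta$.

For any other $j$, let $\nu_j=\mu(\cdot\mid\cA_j)$. By (\ref{maxi}) and Lemma~\ref{Lb}(c), $H^{\nu_j}(t_j/2)-H^{\nu_j}(t_j)\le Cd+2\log j$. Lemmas~\ref{L2}(b) and \ref{Lb}(c) then show that, with $\nu_j$-probability at least $1-\beta$,
\begin{align*}
F_0^\nu&\ge h(T)+\tfrac d2\log T-Cd-4\log j\\
&\ge h(T)+\tfrac d2\log T-C'd-\tfrac{\ep d}4|\log(T/t)| .
\end{align*}
The second line uses $|\log(t_j/t)|\ge(j-1)(\log2)/p$. Combine this with (\ref{maxi}). With $\nu$-probability at least $1-2\beta$, for all grid points $s$,
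$$F_0^\nu-\bar h(s;Z)\ge\tfrac d2\log s\pm\tfrac{\ep d}2\log(s/t)-Cd .$$
The same holds for $Z'$. By Lemma~\ref{L2}(a), the probability that both hold and $2s\le\sigma\le4s$ is at most $e^{Cd}(s/t)^{\mp\ep d/2}$. Sum over dyadic $s$. For large $K$ we obtain $P(\sigma>Kt)\le5\beta$ in the first case and $P(\sigma\le4t/K)\le5\beta$ in the second.

In the first case, use $\gamma'$ as the estimator. In the second, suppose that an estimator has loss at most $t/K$ with probability $\Pi$. By Jensen's inequality it is that close to both $\gamma$ and $\gamma'$ with probability at least $\Pi^2$. Hence $\Pi^2\le5\beta$. \hfill$\Box$

\medskip
The next lemma shows that a few known zero coefficients can replace any side information of small size. Its chain rule argument resembles the pinning lemma of Montanari (2008).

\begin{lemm}\label{Laug}
Let $\mathcal X$ be data and $\Omega$ side information about a unit vector $\gamma\in\mathbb R^m$. Given $(\gamma,\mathcal X,\Omega)$, let $e=(e_1,\dots,e_k)$ be a uniform orthonormal frame in $\gamma^\perp$. Suppose that $\delta,\eta\in(0,1)$, $\delta^{-1/2}\le k\le m/2$ and $I(\Omega;e\mid\mathcal X)\le\delta k$. Then for each estimator $\hat\gamma(\mathcal X,\Omega)$ there is a randomized estimator $\check\gamma(\mathcal X,e)$ with
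$$P\{\ell(\check\gamma,\gamma)\le(1+\eta)t\}\ge P\{\ell(\hat\gamma,\gamma)\le t\}-C\delta^{1/4}\eta^{-2}.$$
\end{lemm}

{\it Proof}. Split $e$ into blocks of length $l=\lceil\delta^{-1/2}\rceil$. By the chain rule, some block $\mathcal B$, preceded by the vectors $\mathcal P$, has $I(\Omega;\mathcal B\mid\mathcal X,\mathcal P)\le4\sqrt\delta$. Replace $\hat\gamma$ by its normalized projection on $\mathcal P^\perp$; this does not increase the loss. Draw $\Omega'$ from the law of $\Omega$ given $(\mathcal X,\mathcal P)$, and let $\check\gamma$ be the same estimator computed from $\Omega'$. By Pinsker's inequality, the laws of $(\hat\gamma,\mathcal B)$ and $(\check\gamma,\mathcal B)$ are within $C\delta^{1/4}$ in total variation.

For $c=\hat\gamma$ or $c=\check\gamma$, the block is a uniform frame in $\{\gamma,\mathcal P\}^\perp$ given $(\gamma,\mathcal P,c)$. Hence
$$\frac{m-1-|\mathcal P|}{l}\sum_{e_j\in\mathcal B}(e_j^Tc)^2=\ell(c,\gamma)\,\zeta,\qquad E\zeta=1,\quad{\rm var}\,\zeta\le2/l .$$
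The left side is a function of $(c,\mathcal B)$. Chebyshev's inequality finishes the proof. \hfill$\Box$

\medskip
Note that $I(\Omega;e\mid\mathcal X)\le I(\Omega;\gamma\mid\mathcal X)$. Also, observing $(\X_u,e)$ in dimension $m$ is equivalent to observing $\X_u$ in dimension $m-k$.

From now on $p\to\infty$ along a sequence on which $n$, $m$ and $\mu$ may vary, and $\ep\in(0,1/20)$ is fixed. Call $\nu=\mu(\cdot\mid\cA)$ \emph{tame} if
\begin{itemize}
\item $\log\mu(\cA)=o(p)$, and
\item $T_{(1-\ep)d}$, $T_d$ and $T_{(1+\ep)d}$ take constant values $t_-\le t_0\le t_+$ on $\cA$, with $t_+/t_-=O(1)$.
\end{itemize}
In Lemmas~\ref{Lsm}--\ref{Lcell}, expectations, $F$ and $H$ refer to $\nu$, while $h$ remains the profile of $\mu$. The three maximality properties give, on $\cA$ and for all grid points $s$,
\begin{equation}\label{tame}
\max\{h(s),\bar h(s)\}\le h(t_0)+\tfrac d2\log(t_0/s)-\tfrac{\ep d}2|\log(t_0/s)|+Cp .
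\end{equation}
By Lemma~\ref{Lb}(c) and monotonicity,
\begin{equation}\label{Hb}
H(s)-H(t_0)\le Cp\{1+\log(t_0/s)\},\qquad0<s\le t_0 .
\end{equation}

\begin{lemm}\label{Lsm}
If $\nu$ is tame, there is a constant $K_1$ with $P(4t_0/K_1\le\sigma\le K_1t_0/2)\to1$. Moreover
$$\lim_{\eta\downarrow0}\ \limsup_{p\to\infty}\ p^{-1}E(F_0-F_{\eta t_0})=0 .$$
\end{lemm}

{\it Proof}. Lemmas~\ref{L2}(b) and \ref{Lb}(c), with (\ref{Hb}), give
\begin{equation}\label{low}
\big\|\{h(t_0)+\tfrac d2\log t_0-Cd-F_u\}_+\big\|_2=O(\sqrt p),\qquad u\le t_0/2 .
\end{equation}
The first claim follows from (\ref{tame}), (\ref{low}) and Lemma~\ref{L2}(a), by the dyadic summation in the proof of Lemma~\ref{Lrate}. That summation also gives
$$E\exp\{F_0-\tfrac12h(t_0;Z)-\tfrac12h(t_0;Z')-\tfrac d2\log t_0\}\le e^{Cp}.$$
Applying (\ref{low}) to both $Z$ and $Z'$, we get
\begin{equation}\label{ui}
\|(F_0-F_u)_+\|_2\le Cp,\qquad u\le t_0/2 .
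\end{equation}

{\it Noise in a block of columns.} Fix a small $\delta$, and put $k=\lceil\delta m\rceil$ and $s_0=\delta t_0$. Write $\X=(\X^1,\X^2)$ and $\gamma=(\gamma^1,\gamma^2)$, where the second block has $k$ columns. Put $\alpha=|\gamma^2|^2$ and $w=\gamma^2/|\gamma^2|$. The vector $w$ is uniform and independent of $\gamma^1$. So, given $\X^1$, the pair $(\X^2,w)$ forms the experiment $\cE_k(\nu^*)$, where $\nu^*$ is the conditional law of $\X^2w$. Stars refer to this experiment, and $H^*$ is averaged over $\X^1$. Conditioning on $\gamma$ in Lemma~\ref{Lb}(b), and using (\ref{Hb}), we have
\begin{equation}\label{star}
H^*(s)-H^*(s_0)\le E\{H(s\alpha)-H(s_0\alpha)\}\le Cp\log\frac{t_0}{\delta s},\qquad s\le s_0 .
\end{equation}

Define $w'$ from $\gamma'$ in the same way. The pair $(\gamma,\gamma')$ is rotation invariant and $k\to\infty$, so $\ell(w,w')/\sigma\to1$ in probability. With $t_1=t_0/K_1$, the event $\mathcal G=\{2t_1\le\ell(w,w')\le K_1t_0\}$ therefore has probability tending to one. Let square brackets denote the average of the values at $\X^2w$ and $\X^2w'$. Then
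$$F_0^*-F^*_{s_0/2}=\xi_1+\xi_2+\xi_3+\tfrac{k-1}2\log(K_1/\delta),$$
where
\begin{align*}
\xi_1&=F_0^*-[\bar h^*(t_1)]-\tfrac{k-1}2\log(K_1t_0),\\
\xi_2&=[\bar h^*(t_1)-h^*(s_0)],\\
\xi_3&=[h^*(s_0)]+\tfrac{k-1}2\log s_0-F^*_{s_0/2}.
\end{align*}
Lemma~\ref{L2}(a) gives $E\{(\xi_1)_+;\mathcal G\}\le1$. Lemma~\ref{L2}(b) and (\ref{star}) give $E(\xi_3)_+\le Ck+o(p)$. Lemma~\ref{Lb}(b) and (\ref{star}) give
$$E(\xi_2)_+\le1+\sum_{i:\,2^{-i}t_1<s_0}2^{-i}\{H^*(2^{-i}t_1)-H^*(s_0)\}\le1+Cp\,\delta\log(1/\delta).$$

Let $F^\circ$ be the log density of $(\X^1,\X^2_{s_0/2})$, so that $F_0-F^\circ=F_0^*-F^*_{s_0/2}$. The matrix $\X_{s_0/2}$ is a randomization of this one. Hence (\ref{ui}) and Lemma~\ref{Lb}(b) give $\|(F_0-F^\circ)_+\|_2\le Cp$, and the complement of $\mathcal G$ contributes at most $o(p)$. Thus
$$E(F_0-F^\circ)\le Cp\,\delta\log(1/\delta)+o(p).$$

{\it Noise in all columns.} Apply noise of level $\eta t_0$ to every column of $(\X^1,\X^2_{s_0/2})$. The result is a randomization of $\X_{\eta t_0}$. Conditioning on $\gamma$ again, we get
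$$EF^\circ-EF_{\eta t_0}\le E\{H(\alpha s_0/2)-H(\alpha s_0/2+\eta t_0)\}\le C_\delta\,\eta p,$$
by convexity, (\ref{Hb}) and $E\alpha^{-2}\le C_\delta$. Let $p\to\infty$, then $\eta\to0$, then $\delta\to0$. \hfill$\Box$

\medskip
We next define local experiments for a tame $\nu$. Fix an integer $M$ and put $s=\min(1,Mt_0)$. By (\ref{Hb}) and convexity, the functions
$$\psi_p(\xi)=\tfrac2d\{H(s\xi)-H(s)\},\qquad0<\xi\le1,$$
are locally bounded and locally Lipschitz, uniformly in $p$.

Let $\mathcal D=\{x=(\tau,q,r)\in[0,\infty)^3:\tau+q<1\}$. Let $b$ be uniform on the unit sphere of $\mathbb R^d$. Given $b$, let $\mathbf B$, $A$ and $R$ be independent Brownian motions in $\mathbb R^{n\times d}$, $\mathbb R^n$ and $\mathbb R^d$, the last with drift $b$. Tilt the joint law by $L^\nu(Z)$, where $Z=\mathbf B_{s\tau}b+A_{1-s\tau}$. \emph{Experiment $x$} observes
$$(\mathbf B_{s\tau},\ A_{1-s+sq},\ R_{dr}).$$
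Let $F(x)$ be its log density with respect to the untilted, driftless law. If $x\le x'$ coordinatewise, experiment $x$ is obtained by stopping the paths of experiment $x'$ earlier.

Angle brackets and $\Cov$ denote posterior moments. Put
\begin{gather*}
u=s(1-\tau-q),\qquad v=\mathbf B_{s\tau}b+A_{1-s+sq},\qquad N=E\{(Z-v)/u\mid v\},\\
a=\tfrac sd|\langle N\rangle|^2,\qquad c=|\langle b\rangle|^2,\qquad\Psi_p(x)=\tfrac2d\{EF(x)-H(s)\}.
\end{gather*}
Here $\frac sdE|N|^2=-\psi_p'(1-\tau-q)$ is locally bounded. The gradients of $F$ in $\mathbf B$, $A$ and $R$ are $\langle Nb^T\rangle$, $\langle N\rangle$ and $\langle b\rangle$. They are martingales in each time parameter, so $Ea$ and $Ec$ are nondecreasing in each coordinate. It\^o's formula gives
\begin{gather}
\partial_\tau\Psi_p=\tfrac sdE\|\langle Nb^T\rangle\|^2,\qquad\partial_q\Psi_p=Ea,\qquad\partial_r\Psi_p=Ec,\label{d1}\\
\partial_qEa=\tfrac{s^2}dE\|\nabla_A^2F\|^2,\quad\partial_rEc=d\,E\|\Cov b\|^2,\quad\partial_qEc=sE\|\Cov(N,b)\|^2.\label{d2}
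\end{gather}

Call a tame $\nu$ \emph{pure} if, for every $M$ and all $x\le x'$ in $\mathcal D$,
\begin{equation}\label{pure}
E\big|F(x')-F(x)-E\{F(x')-F(x)\}\big|=o(p).
\end{equation}
By (\ref{d1}) and Lemma~\ref{Lb}(b), $E|F(x')-F(x)|\le Cp|x'-x|+2$ locally. So it suffices to check (\ref{pure}) at rational points.

\begin{lemm}\label{Lhj}
{\rm(a)} Up to a part of relative measure $o(1)$, the event defining a tame $\nu$ splits into at most $\sqrt p$ pieces such that every sequence of pieces is pure.\\
{\rm(b)} Let $\nu$ be pure and $\psi_p\to\psi$. Along a subsequence, for almost every $x\in\mathcal D$, $E\|\Cov b\|\to0$ and $c$ converges in probability to a maximizer over $y\in[0,1)$ of
$$\Xi_x(y)=\psi(1-q-\tau y)+(1+r)y+\log(1-y).$$
\end{lemm}

{\it Proof}. (a) Given $(Z,b)$, the pair $(\mathbf B_{s\tau},A_{1-s+sq})$ is normal with covariance at most $2sI$, and $R_{dr}$ has covariance $drI$. By rotation invariance, $\bar F(x)=E\{F(x)\mid Z,b\}$ depends only on $Z$. The Poincar\'e inequality and (\ref{d1}) give $E\{F(x)-\bar F(x)\}^2=O(p)$ for every tame law.

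Enumerate the triples $(M,x,x')$ with $x\le x'$ rational. The variables $\{\bar F(x')-\bar F(x)\}/p$ are bounded in $L^1$. Partition according to the first $J$ of them, rounded to multiples of $1/J$. Discard a set of relative measure $1/J$ on which one of them is large, and discard the pieces of relative measure below $1/p$. Let $J\to\infty$ so slowly that there are at most $\sqrt p$ pieces. Each remaining piece is tame. By Lemma~\ref{Lb}(c), conditioning on it changes $F(x)$, and hence $\bar F(x)$, by $O(\log p)$ in $L^1$. The Poincar\'e bound for the piece now gives (\ref{pure}).

(b) {\it Step 1: concentration.} Let $x'=(\tau,q',r)$ with $q'>q$, and let $e$ be a unit vector in the direction of $\langle N\rangle_x$. We have $\nabla_A^2F=\Cov\{(Z-v)/u\}-I/u$. Given $Z$, $b$ and experiment $x$, the vector $(Z-v')/u'$ is normal with mean $(Z-v)/u$ and covariance $(1/u'-1/u)I$. Its posterior mean in experiment $x'$ is $\langle N\rangle_{x'}$. So, given experiment $x$, the variable $e^T\langle N\rangle_{x'}$ has mean $|\langle N\rangle_x|$ and variance at most $1/u'+\|\nabla_A^2F(x)\|$. By (\ref{d2}),
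$$E\{\sqrt{a(x)}-\sqrt{a(x')}\}_+^2\le C/d+\{\partial_qEa(x)/d\}^{1/2}.$$
The right side tends to zero in $L^1_{\rm loc}(\mathcal D)$, because $\partial_qEa$ has locally bounded integrals.

The increment of $F$ from $q$ to $q+\delta$ is $\frac d2\int_q^{q+\delta}a\,dq'$ plus a martingale with variance $O(d)$. Together with (\ref{pure}), this shows that $E\{a(x)-Ea(\tau,q+\delta,r)\}_+\to0$ in $L^1_{\rm loc}$. The local integral of $Ea(\tau,q+\delta,r)-Ea(x)$ is $O(\delta)$. Letting $\delta\to0$, we get $E|a-Ea|\to0$ in $L^1_{\rm loc}$.

The same argument in the variable $r$ gives $E|c-Ec|\to0$ in $L^1_{\rm loc}$. It uses
$$E\{\sqrt{c(x)}-\sqrt{c(x')}\}_+^2\le E\|\Cov b\|\le(\partial_rEc/d)^{1/2}.$$

Finally, $\langle Nb^T\rangle=\langle N\rangle\langle b\rangle^T+\Cov(N,b)$. By (\ref{d2}),
$$|\partial_\tau\Psi_p-E(ac)|\le2(Ea\cdot\partial_qEc/d)^{1/2}+\partial_qEc/d .$$
Since $0\le c\le1$, it follows that
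\begin{equation}\label{hj}
\partial_\tau\Psi_p-\partial_q\Psi_p\,\partial_r\Psi_p\to0\quad\hbox{in }L^1_{\rm loc}(\mathcal D).
\end{equation}

{\it Step 2: the limit of $\Psi_p$.} At $\tau=0$, the vector $\langle b\rangle$ is parallel to $R_{dr}$, and $Ec\to r/(1+r)$. Hence
$$\Psi_p(0,q,r)\to\psi(1-q)+\chi(r),\qquad\chi(r)=r-\log(1+r).$$
Also $\chi(r)-ry\ge y+\log(1-y)$, with equality at $r=y/(1-y)$. After convolution with a sufficiently narrow kernel we may assume that $\Psi_p$ is smooth. This preserves (\ref{hj}) and the monotonicity of $\partial_q\Psi_p$ and $\partial_r\Psi_p$.

Fix $x$ with $\tau>0$. Follow paths $(\tau-\theta,q_\theta,r_\theta)$, $0\le\theta\le\tau$, that start from a small square near $(q,r)$. Both vector fields used below are bounded and Lipschitz, satisfy $0\le\dot q\le1$ and $\dot r\ge0$, and have nonnegative divergence. The paths therefore stay in a compact subset of $\mathcal D$, and the flow does not decrease area. So the error in (\ref{hj}), integrated along the paths and averaged over the square, tends to zero. We omit this error and those that vanish as the square shrinks.

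For the lower bound, fix $y$ and take $\dot q=y$ and $\dot r=\partial_q\Psi_p$. Then $d\Psi_p/d\theta=y\dot r$, so
$$\Psi_p(x)=\psi(1-q-\tau y)+\chi(r_\tau)-y(r_\tau-r)\ge\Xi_x(y).$$

For the upper bound, take $\dot q=\partial_r\Psi_p$. For a small $\zeta$, let $y_\theta$ be the point of $[r/(1+r),1-\zeta]$ nearest to $\dot q$, and take $\tau\dot r=y_\theta/(1-y_\theta)-r$. Then $d\Psi_p/d\theta=\dot q\dot r$. The functions $\psi$ and $\chi$ are convex, so Jensen's inequality gives
\begin{align*}
\Psi_p(x)&\le\frac1\tau\int_0^\tau\{\psi(1-q-\tau\dot q)+\chi(r+\tau\dot r)-\tau\dot q\dot r\}d\theta\\
&\le\frac1\tau\int_0^\tau\Xi_x(y_\theta)d\theta+O(\zeta).
\end{align*}
The last step uses $\dot q\le y_\theta+\zeta$ and $\dot q\dot r\ge y_\theta\dot r$.

Thus $\Psi_p(x)\to\max_y\Xi_x(y)$. These functions are convex in $r$. Wherever the limit is differentiable in $r$, its derivative is the maximizer, and $Ec=\partial_r\Psi_p$ converges to it. Step 1 completes the proof. \hfill$\Box$

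\begin{lemm}\label{Lcell}
If $\nu$ is pure, then
$$\Pi_{\lfloor(1-\ep)m\rfloor}(\nu,(1+\ep)t_+)\to1,\qquad\Pi_{\lceil(1+\ep)m\rceil}(\nu,(1-\ep)t_-)\to0 .$$
\end{lemm}

{\it Proof}. Fix $M>1/\ep$ with $Mt_0\ge t_+$. We may pass to a subsequence along which $\psi_p\to\psi$, $s\to s_\infty$, $t_\pm/s\to\xi_\pm>0$ and Lemma~\ref{Lhj}(b) holds.

{\it The maximizers.} By Lemma~\ref{Lb}(c), $\xi_\pm$ maximizes $\psi(\xi)+(1\pm\ep)(\log\xi-s_\infty\xi)$ over $(0,1]$. Subtract these two functions from $\psi(\xi)+\log\xi-\xi$. For the plus sign, the difference is strictly decreasing. For the minus sign, it is strictly increasing on $(0,\xi_-]$, because either $s_\infty=1$ or $\xi_-\le1/M<\ep$. Hence all maximizers of $\psi(\xi)+\log\xi-\xi$ lie in $[\xi_-,\xi_+]$. Also $\psi(\xi)\le(1-\ep)\log(1/\xi)+C$. It follows that, if $y_x$ maximizes $\Xi_x$, all limit points of $1-y_x$ as $x\to(1,0,0)$ lie in $[\xi_-,\xi_+]$.

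{\it The loss in experiment $x$.} Put $s'=s\tau/(1-u)$. Experiment $x$ is equivalent to observing $\X_u$ in $\cE_m(\nu)$ together with $R_{dr}$ and a unit vector $\tilde\gamma$, where
$$\gamma=\sqrt{1-s'}\,\tilde\gamma+\sqrt{s'}\,b,\qquad b\perp\tilde\gamma .$$
We have $1-|\langle\gamma\rangle|^2=s'(1-c)$. An estimate $\hat\gamma$ with loss at most $s'$ has a component of norm at most $2\sqrt{s'}$ orthogonal to $\tilde\gamma$, and so does $\langle\gamma\rangle/|\langle\gamma\rangle|$. For such an estimate, the posterior variance of $\hat\gamma^T\gamma$ is at most $4s'^2\|\Cov b\|$. Thus, for almost every $x$, every estimator has loss at least $s'(1-y_x)-o_P(s)$, and the normalized posterior mean attains this value. For $x$ near $(1,0,0)$ and large $p$,
\begin{equation}\label{win}
(1-\ep/4)t_-\le s'(1-y_x)\le(1+\ep/4)t_+ .
\end{equation}

{\it The first limit.} Let $\sin^2\theta=s'$. Draw $\tilde\gamma$ uniformly from the cap of angular radius $\theta$ around $\gamma$, instead of from its boundary. Since $1-s'\ge q>0$, the angle between $\tilde\gamma$ and $\gamma$ is $\theta-O_P(\sqrt s/d)$. Given $(\tilde\gamma,b)$, the Fisher information of $\X_u$ for this angle is $E|\nabla\log L^\nu_u(V_u)|^2=O(d/s)$. So the law of $(\tilde\gamma,b,R_{dr},\X_u)$ changes by $o(1)$ in total variation. The same estimator therefore has loss at most $(1+\ep/3)t_+$ with probability tending to one.

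Let $\Omega$ consist of $\X_u$, the posterior draw $\gamma'$, the indicator of $\{\sigma\le K_1t_0\}$ and, on that event, the pair $(\tilde\gamma,R_{dr})$. By Lemma~\ref{Lsm} the event has probability tending to one. On it, $\tilde\gamma$ lies in a set determined by $\gamma'$ whose measure is at most $\min\{1,\sqrt{s'}+\sqrt{K_1t_0}\}^d$. Hence
$$I(\Omega;\gamma\mid\X)\le d\log\frac{\min\{1,\sqrt{s'}+\sqrt{K_1t_0}\}}{\sqrt{s'}}+\frac{dr}2+O(\log d).$$
This is an arbitrarily small multiple of $p$ if $M$ is large and $x$ is then taken near $(1,0,0)$. Lemma~\ref{Laug}, with $k=m-\lfloor(1-\ep)m\rfloor$ and $\eta=\ep/3$, gives the first limit.

{\it The second limit.} Let $m'=\lceil(1+\ep)m\rceil$, and suppose that $\Pi_{m'}(\nu,(1-\ep)t_-)\ge\beta>0$ along the subsequence. Apply Lemma~\ref{Laug} in dimension $m'$, with $k=m'-m$, $\mathcal X=\X_u$ and $\Omega=\X$. Write $\Delta_j\ge0$ for $E(F_0-F_u)$ in dimension $j$. Then
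$$I(\X;e\mid\X_u)=I(\X;e)-I(\X_u;e)=\Delta_m-\Delta_{m'}\le\Delta_m .$$
By Lemma~\ref{Lsm}, this is an arbitrarily small multiple of $p$ for $x$ near $(1,0,0)$. So some estimator based on $\X_u$ in dimension $m$ has loss at most $(1-\ep/2)t_-$ with probability at least $\beta/2$. This contradicts the lower bound in experiment $x$ and (\ref{win}). \hfill$\Box$

\medskip
{\it Proof of Theorem~\ref{th1}}. Apply Lemma~\ref{Lrate}, with $m=p$ and $\beta=\ep^2/5$, to the events $\{T_{(1+\ep)d}\le t/K\}$ and $\{T_{(1-\ep)d}>Kt\}$. Use the bounds
$$\mu(\cA)\Pi_p(\nu,t)\le\Pi_p(\mu,t)\le1-\mu(\cA)+\Pi_p(\nu,t).$$
If an event has measure below $\beta$, the corresponding inequality is trivial. \hfill$\Box$

\medskip
{\it Proof of Theorem~\ref{th2}}. It suffices to prove the claim with $10\ep$ in place of $\ep$, for small $\ep$, eventually along any sequence $(n,\mu,t)$ with $p\to\infty$. Let $K$ be given by Lemma~\ref{Lrate} with $\beta=\ep^2/5$.

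For the left inequality, put $m=\lceil(1+5\ep)p\rceil$ and $m_1=\lceil(1+\ep)p\rceil$. The event $\cA=\{T_{(1+\ep)d}\le t\}$ contains $\{T_{(1+10\ep)(p-1)}\le t\}$. Let $\cA_0$ be the part of $\cA$ on which $T_{(1-\ep)d}\le t/K$. Since $(1-\ep)d\ge(1+\ep)(m_1-1)$, Lemma~\ref{Lrate} applies to $\cA_0$ in dimension $m_1$, unless $\mu(\cA_0)<\beta$.

On $\cA\setminus\cA_0$, the triple $(T_{(1-\ep)d},T_d,T_{(1+\ep)d})$ takes $O(p^3)$ values. Discard its level sets of measure below $p^{-4}$. The others are tame with common constants, and we split them by Lemma~\ref{Lhj}(a). Apply Lemma~\ref{Lcell} to the worst piece for each $p$. It shows that $\Pi_{m_1}(\nu,(1+\ep)t)\to1$ uniformly over the pieces.

So in $\cE_{m_1}(\mu)$, an estimator that is told which piece contains $Z$ has loss at most $(1+\ep)t$ with probability at least $\mu(\cA)-5\beta-o(1)$. The label of the piece has entropy $O(\log p)$. Lemma~\ref{Laug}, with $k=m_1-p$, removes it and gives
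$$\Pi_p(\mu,(1+\ep)^2t)\ge\mu(\cA)-5\beta-o(1).$$

For the right inequality, put $m=\lfloor(1-5\ep)p\rfloor$. The event $\cA=\{T_{(1-\ep)d}>t\}$ contains $\{T_{(1-10\ep)(p-1)}>t\}$. Since $(1+\ep)d\le(1-\ep)(p-1)$, Lemma~\ref{Lrate} applies in dimension $p$ to the part on which $T_{(1+\ep)d}>Kt$, unless that part has measure below $\beta$. Split the rest into pure pieces as above. On these, $\Pi_p(\nu,(1-\ep)t)\to0$ uniformly, by Lemma~\ref{Lcell}. Convexity of $\Pi_p$ gives
$$\Pi_p(\mu,(1-\ep)t)\le1-\mu(\cA)+\ep+o(1).$$
This completes the proof. \hfill$\Box$

\medskip
{\it Proof of Theorem~\ref{th3}}. The model is dominated and the sphere is compact. The randomized estimators therefore form a convex set that is compact in the weak topology of decision rules (Le Cam 1986). The success probability averaged over uniform $\gamma$ is affine in $W$ and in the rule. It is continuous in the rule, because the boundary of a cap is a null set. So Procedure~2 exists, and the minimax theorem of Fan (1953) gives
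$$\Pi(\cW,t)=\inf_{W\in{\rm co}\,\cW}\Pi(W,t).$$
Apply Theorems~\ref{th1} and \ref{th2} to each mixture. \hfill$\Box$

\medskip
{\it Proof of Proposition~\ref{pr1}}. The profile is a sum of $n$ independent copies of the one-observation profile $h_1$. For one observation put $g=\log O_\theta L$, with $t=1-e^{-\theta}$. Then $g''\ge-1/t$, so
$$\partial_\theta O_\theta g(z)=O_\theta(g''-xg'+g'^2/2)(z)\ge-1/t-(1+z^2)/2 .$$
For $s<t\le1/2$ with $t/s$ bounded, the variable $\zeta=h_1(s)-h_1(t)$ is therefore at most $C(1+tz_1^2)$. By Lemma~\ref{Lb}(b), $E(\zeta+e^{-\zeta}-1)\le\Delta(t)$. Concavity gives $\Delta(t)\ge t\Delta(1)$. Together these give $E\zeta^2\le C\Delta(t)$. By Chebyshev's inequality, for each $\xi>0$,
\begin{equation}\label{lim}
p^{-1}\{h(\xi t_n)-h(t_n)\}\to(1-\xi^\alpha)/(2\alpha)\quad\hbox{in probability}.
\end{equation}

Lemma~\ref{Lb}(b) gives $P\{h(t)>h(s)+\sqrt p+2\log j\}\le e^{-\sqrt p}j^{-2}$ for $s\le t$. We use this bound with $j$ numbering the grid points away from $t_n$. It makes (\ref{lim}) uniform over grid points with $\xi$ in a compact set. Since $h(0)-h(t_n)=O_P(p)$, it also shows that $t_n/T_\kappa=O_P(1)$ for $\kappa$ of order $p$.

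For $i\ge1$ with $2^it_n$ below a small constant, the increment $h(2^{i-1}t_n)-h(2^it_n)$ has mean at least $p2^{i\alpha/2}/C$. Its variance is at most $C$ times its mean. With probability tending to one, all these increments exceed half their means. The same union bound then gives $T_\kappa/t_n=O_P(1)$.

By (\ref{lim}), $T_{(1\pm\ep)(p-1)}/t_n\to(1\pm\ep)^{1/\alpha}$ in probability. Apply Theorem~\ref{th2}. \hfill$\Box$

\medskip
{\it Proof of Proposition~\ref{pr2}}. The conditional Shannon--McMillan--Breiman theorem (Downarowicz 2011, Appendix~B) states that the normalized conditional information of a finite-valued ergodic process converges in $L^1$ to its conditional entropy rate. Hence $h(t)/n\to\mathcal H(1)-\mathcal H(t)$ for each $t\in[0,1]$. The limit is continuous on $(0,1]$, being convex and nonincreasing. The union bound in the preceding proof gives local uniformity and keeps $T_\kappa$ away from zero. Apply Theorem~\ref{th2} and let $\ep\to0$. \hfill$\Box$

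\medskip
{\it Proof of Proposition~\ref{pr3}}. By the minimax identity it suffices to treat a finite mixture with index $\theta$. In the proof of the left inequality of Theorem~\ref{th2}, add $\theta$ to the label, and apply Lemma~\ref{Laug} with $\mathcal X=(\X,Y)$. The side information increases by at most $I(\theta;\gamma\mid\X,Y)\le I(\theta;Y\mid Z)=o(p)$.

Monotone functions into $[0,1]$ have $L^2$ metric entropy at most $C/\delta$ at radius $\delta$ (van der Vaart and Wellner 1996, Theorem~2.7.5). Comparison with the uniform mixture over a net, as in Yang and Barron (1999), gives $I(\theta;Y\mid Z)\le C/\delta+n\delta^2/2$. Take $\delta=n^{-1/3}$. \hfill$\Box$

\end{document}
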